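# The Complexity of the Zeta Function of a Periodic-Finite-Type Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manada and Kashyap expressed the zeta function of a periodic-finite-type shift (PFT) of period $T$, given in standard form, through about $2^T/T$ determinants. We ask how far any algorithm can improve on this formula. Up to polynomial factors in the running time, counting the periodic sequences of such a PFT is equivalent to summing an algebraic branching program over $T+O(1)$ Boolean variables, even when the alphabet is binary. Hence the problem is #P-complete, and the base 2 is optimal under the Strong Exponential Time Hypothesis (SETH). For forbidden words of a fixed length $\ell\ge3$ over arbitrary alphabets, the base can be lowered to the $(\ell-1)$-step Fibonacci constant and, under SETH, no further. Equality of zeta functions is $\mathrm{C_=P}$-complete. For a fixed forbidden set, the Taylor coefficients are computable in polynomial time, yet the order of a given zero can be #P-hard to compute.

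## I. Introduction

Most constraints used in coding for storage are sofic shifts, that is, sets of label sequences of bi-infinite paths in a finite labeled graph. The simplest are the shifts of finite type (SFT's), in which finitely many words are forbidden everywhere. Moision and Siegel [20] introduced *periodic-finite-type shifts* (PFT's), in which words are forbidden only at positions recurring with some period $T$. Their presentations and periods are studied in [3], [17].

The zeta function of a shift records how many periodic sequences it has of each period. For an SFT, it is the reciprocal of one determinant [6]. For a sofic shift, it is still rational [18], but the general formula uses matrices of exponential size [2], [15, Theorem 6.4.8]. Manada and Kashyap [16] found a formula for PFT's in which every matrix is small. However, it has a factor for each nonzero binary necklace of length $T$, so evaluating it takes time $2^T$, up to polynomial factors.

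In this paper, we show that this cost is that of exhaustive search in general. Our main construction (Theorem IV.5) takes any algebraic branching program $g$ in $N$ variables. In polynomial time, it produces two binary PFT's $\mathcal X^\pm$ of period at most $N+3$, and positive integers $c,n$, such that
$$
\frac{\zeta_{\mathcal X^+}(t)}{\zeta_{\mathcal X^-}(t)}=\prod_{y\in\{0,1\}^N}\frac{1-c\,g(y)\,t^n}{1+c\,g(y)\,t^n}.\tag{1}
$$
Consequently, periodic sequences can be counted faster than by the formula of [16] precisely when $\sum_y g(y)$ can be computed faster than term by term (Theorem V.1). Lowering the base 2 would contradict SETH, and saving any superpolynomial factor would imply a circuit lower bound (Corollary V.2). Counting is #P-complete, and equality of zeta functions is $\mathrm{C_=P}$-complete (Theorem V.3).

The formula can be improved when the forbidden words, in standard form, have a fixed length $\ell$. Let $\lambda_\ell$ be the positive solution of
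$$\lambda^{-1}+\lambda^{-2}+\cdots+\lambda^{-(\ell-1)}=1.$$
Thus $\lambda_2=1$, $\lambda_3$ is the golden ratio, and $\lambda_\ell$ increases to 2. We count periodic sequences in time $\lambda_\ell^T$, up to polynomial factors (Theorem III.3). For each $\ell\ge3$, with the alphabet part of the input, this base is optimal under SETH. If the whole forbidden set is fixed, counting takes polynomial time. Even then, the orders of the zeros of the zeta function can count the bounded solutions of any prescribed Diophantine equation (Theorem VI.1).

We know of no earlier hardness result for zeta functions of PFT's. The closest work is the following. Cai and Frongillo [7] classify several decision problems for deterministic presentations of sofic shifts, all of which are easy for irreducible presentations. Jeandel and Vanier [12] relate #P to periodic points of multidimensional SFT's. Cygan et al. [9] show under SETH that inclusion-exclusion has the optimal base for counting set covers modulo 2. The idea of reducing from branching programs, so that small savings have large consequences, is from Abboud et al. [1]. We also use Kautz's numbering of run-length-limited words [13], and signed double covers of graphs [5]. Comparing two covers that look alike locally is an idea familiar from [8].

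Section II gives the background, and Section III the algorithms. Section IV establishes (1), and Section V derives the lower bounds. Section VI treats a fixed forbidden set.

## II. Basic Background

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\mathcal F\subseteq\Sigma^\ell$ with $\ell\ge2$. Words in $\Sigma^\ell\setminus\mathcal F$ are *permitted*. The *window at $i$* is the interval $[i,i+\ell-1]$. The PFT $\mathcal X=\mathcal X_{\{\mathcal F,T\}}$ consists of the sequences in $\Sigma^{\mathbb Z}$ that, for some $r$, have a permitted word in the window at every $i\equiv r\pmod T$. This is the *standard form* of [16], which we assume throughout. Every PFT has such a description, although passing to it may lengthen the forbidden words.

Let $\sigma$ denote the shift, and $P_n(\mathcal X)$ the set of sequences in $\mathcal X$ fixed by $\sigma^n$. Then
$$\zeta_{\mathcal X}(t)=\exp\Big(\sum_{n\ge1}\frac{|P_n(\mathcal X)|}{n}\,t^n\Big).$$

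We identify a binary word $a=a_0\ldots a_{p-1}$ with its periodic extension $a^\infty$ when convenient, and write $\mathrm{wt}(a)$ for its number of 1's. We say that $a$ has a *$\kappa$-gap* if $a^\infty$ contains $0^\kappa$. The window at $i$ is *marked* by $a$ if $a_i=1$.

Define 0-1 matrices $M_0,M_1$ indexed by $\Sigma^{\ell-1}$ as follows. The $(u,v)$ entry of $M_0$ is 1 when $u$ and $v$ are the prefix and suffix of a word of length $\ell$. For $M_1$, that word must also be permitted. Note that $M_0^{\ell-1}$ is the all-ones matrix. Put $M_a=M_{a_0}\cdots M_{a_{p-1}}$. Then
$$K(a):=\operatorname{tr}M_a$$
is the number of sequences of period $p$ with a permitted word in every marked window.

We use two results of [16], restated in this notation. First, if $d=\gcd(n,T)$, then [16, Lemma III.8]
$$|P_n(\mathcal X)|=-\sum_{z\in\{0,1\}^d,\ z\ne0^d}(-1)^{\mathrm{wt}(z)}\operatorname{tr}\big(M_z^{n/d}\big).\tag{2}$$
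Second, let $\Omega_T$ contain one word from each conjugacy class of nonzero words in $\{0,1\}^T$. Let the primitive root $z^\sharp$ of $z$ have length $L_z$ and weight $W_z$. Then [16, Theorem III.10] says that $\zeta_{\mathcal X}=\prod_{z\in\Omega_T}D_z$, where
$$
D_z(t)=\begin{cases}\det(I-t^{L_z}M_{z^\sharp})&W_z\text{ even},\\ \det(I-t^{L_z}M_{z^\sharp})^{-1}&W_z\text{ odd},\ T/L_z\text{ odd},\\ \det(I+t^{L_z}M_{z^\sharp})&W_z\text{ odd},\ T/L_z\text{ even}.\end{cases}\tag{3}
$$

An *algebraic branching program*, or simply a *program*, in variables $y_0,\ldots,y_{N-1}$ ($N\geq1$) is an acyclic directed multigraph with a source and a distinct sink. Each edge is labeled $1$, $-1$ or $1-y_i$. The value $g(y)$ is the sum, over paths from source to sink, of the product of the labels. The size is the total number of vertices, edges and variables.

Programs are added in parallel and multiplied in series, and they can be substituted for the variables of another program. Hence a Boolean formula in AND, OR and NOT has a program of linear size. So does a deterministic branching program, which is an acyclic graph of states, each reading one variable to choose its successor. Since
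$$M_{z_i}=M_1+(1-z_i)(M_0-M_1),$$
the summand in (2) has a program in $z$ of size polynomial in $q^\ell$ and $n$.

We consider three problems.

- COUNT: given $\mathcal F,T,n$, compute $|P_n(\mathcal X_{\{\mathcal F,T\}})|$.
- EQUAL: given two PFT's, decide whether their zeta functions agree. Here $T$ denotes the larger period.
- SUM: given a program $g$, compute $\sum_{y\in\{0,1\}^N}g(y)$.

The set $\mathcal F$ is given as a table with $q^\ell$ entries, and $T,n$ are given in unary. Algorithms are deterministic, and $O^*(\cdot)$ hides a factor polynomial in the input size. The first $n$ nonconstant Taylor coefficients of $\zeta_{\mathcal X}$ and the numbers $|P_1(\mathcal X)|,\ldots,|P_n(\mathcal X)|$ determine each other in polynomial time.

Formula (2) solves COUNT in time $O^*(2^T)$. Formula (3) solves EQUAL in the same time: factor each determinant over $\mathbb Q$ in polynomial time [14], and sort the irreducible factors.

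SETH [11] asserts that for each $\delta>0$ there is a $k$ such that $k$-SAT in $N$ variables cannot be decided in time $O^*(2^{(1-\delta)N})$. A language is in $\mathrm{C_=P}$ if it is the zero set of a difference of two #P functions [10]. Deciding whether two Boolean formulas in the same variables have equally many satisfying assignments is complete for this class.

## III. Counting Periodic Sequences

For $\kappa\ge1$, let $R_\kappa(j)$ be the set of binary words of length $j$ that begin with 1 and do not contain $0^\kappa$. Let $R_\kappa(0)$ consist of the empty word, and put $r_\kappa(j)=|R_\kappa(j)|$. In this section, $\kappa=\ell-1$.

**Lemma III.1.** *For $j\ge0$, we have $\lambda_\ell^{j-1}\le r_\kappa(j)\le\lambda_\ell^j$.*

*Proof.* The words in question are the concatenations of $1,10,\ldots,10^{\kappa-1}$. Hence $r_\kappa(j)=\sum_{i=1}^{\min(j,\kappa)}r_\kappa(j-i)$ for $j\ge1$. Both bounds follow by induction, the lower one starting from $r_\kappa(j)=2^{j-1}$ for $1\le j\le\kappa$. ∎

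Given $n$, let $d=\gcd(n,T)$ and $m=n/d$. Define
$$\omega(u)=(-1)^{\mathrm{wt}(u)}\operatorname{tr}(M_u^m),\qquad S(j,i)=\sum_{v\in R_\kappa(j)}\omega(v10^i).$$
The next lemma shows that these shorter sums suffice to evaluate (2).

**Lemma III.2.** *The number $|P_n(\mathcal X)|$ can be computed in polynomial time from the numbers $S(j,i)$ with $i+j<d$.*

*Proof.* We must sum $\omega(z)$, which is invariant under rotation, over the nonzero $z\in\{0,1\}^d$.

Suppose first that $z$ has no $\kappa$-gap. Moving its leading zeros to the end gives a word $v10^i$ with $v\in R_\kappa(d-1-i)$ and $i<\kappa$. Each such word arises from exactly $i+1$ words $z$. These $z$ therefore contribute
$$\sum_{0\le i<\min(\kappa,d)}(i+1)\,S(d-1-i,i).$$

If $z$ has a $\kappa$-gap, cut it cyclically before each 1 that follows $0^\kappa$. This gives its unique cyclic decomposition into *pieces* $v10^i$, with $v\in R_\kappa(j)$ for some $j$, and $i\ge\kappa$. For a piece $u$, the matrix $M_u$ is a column vector times the all-ones row. The trace of a product of such matrices is the product of their traces. Hence $\omega(z)$ is the product of $\omega(u)$ over the pieces of $z$.

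The sum of $\omega$ over pieces of length $k$ is $E_k=\sum_{\kappa\le i<k}S(k-1-i,i)$. Put $H_0=1$ and $H_j=\sum_{k=1}^jE_kH_{j-k}$. A piece of length $k$ can cover position 0 in $k$ ways. So the nonzero words with a $\kappa$-gap contribute $\sum_{k=1}^dkE_kH_{d-k}$. ∎

**Theorem III.3.**

*(a) COUNT can be solved in time $O^*(\lambda_\ell^T)$. In particular, it takes polynomial time when $\ell=2$.*

*(b) For fixed $\Sigma$ and $\ell$, COUNT can be solved in time polynomial in $T$ and $n$.*

*Proof.* For (a), evaluate each $S(j,i)$ term by term and apply the two lemmas.

For (b), let $Y$ be a $D\times D$ matrix of indeterminates, where $D=q^{\ell-1}$. On polynomials in its entries, define
$$(\Delta\phi)(Y)=\phi(YM_0)-\phi(YM_1).$$
With $\phi(Y)=\operatorname{tr}(Y^m)$, equation (2) becomes $|P_n(\mathcal X)|=q^n-(\Delta^d\phi)(I)$. Each iterate of $\phi$ is homogeneous of degree $m$, so it has at most $(m+1)^{D^2}$ monomials. The sum of the absolute values of the coefficients starts at $D^m$, and each step multiplies it by at most $2D^m$. Thus all $d$ iterates can be expanded in polynomial time. ∎

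## IV. Programs as Quotients of Zeta Functions

We will construct two forbidden sets whose numbers $K(a)$ differ only when the marked windows link up around the entire period. In that case, the difference will be the value of a program. Since a long run of zeros breaks the linking, we first re-encode the inputs of the program so as to avoid such runs.

**Lemma IV.1.** *Let $g$ be a program of size $s$ in $N$ variables, and suppose $r_\kappa(T)\ge2^N$. In time polynomial in $s$ and $T$, one can construct a program $f$ in $z_0,\ldots,z_{T-1}$ such that*

1. *$f(z)=0$ whenever $z$ has a $\kappa$-gap;*
2. *the nonzero values of $(-1)^{\mathrm{wt}(z)}f(z)$ on $\{0,1\}^T$ are, with multiplicity, the nonzero values of $g$ on $\{0,1\}^N$.*

*Proof.* Following Kautz [13], put $\rho(z)=\sum_{i=0}^{T-1}(1-z_i)\,r_\kappa(T-i)$. If $z\in R_\kappa(T)$ and $z_i=0$, then exactly $r_\kappa(T-i)$ words of $R_\kappa(T)$ first differ from $z$ at position $i$. Hence $\rho(z)$ is the lexicographic rank of $z$, with 1 ordered before 0. So $\rho$ maps $R_\kappa(T)$ bijectively onto $\{0,\ldots,r_\kappa(T)-1\}$.

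For $j<T$, let $\rho_j(z)$ be the coefficient of $2^j$ in the binary expansion of $\rho(z)$. Add the $T$ summands column by column, remembering only the column, the current summand, and a running total of at most $2T$. This is a deterministic branching program for $\rho_j$ with $O(T^3)$ states. The indicator $\chi$ of $R_\kappa(T)$ has one with $O(T^2)$ states. Now take
$$f(z)=\chi(z)\prod_{i=0}^{T-1}(1-2z_i)\prod_{j=N}^{T-1}\big(1-\rho_j(z)\big)\cdot g\big(\rho_0(z),\ldots,\rho_{N-1}(z)\big).$$
Property 1 holds because no word of $R_\kappa(T)$ has a $\kappa$-gap. Property 2 follows from the bijection. ∎

A *test graph* is a directed graph $\Gamma$ without parallel edges, some of whose vertices are designated as *tests*. A *signing* $\theta$ assigns $\pm1$ to each edge. The sign of a walk is the product of the signs of its edges.

**Lemma IV.2.** *Let $f$ be a program in $z_0,\ldots,z_{T-1}$, and let $b$ be coprime to $T$. In polynomial time, one can construct a test graph $\Gamma$, signings $\theta^\pm$, and a multiple $\nu$ of $T$, with the following properties.*

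1. *The vertices lie in layers indexed by $\mathbb Z_\nu$, each edge goes from one layer to the next, and layer 0 is a single vertex $v_0$.*
2. *For $z\in\{0,1\}^T$ and $k\ge1$, consider the closed walks $v_0,v_1,\ldots$ of length $k\nu$ such that $z_{bi\bmod T}=0$ whenever $v_i$ is a test. Their signs under $\theta^\pm$ sum to $(\pm f(z))^k$.*

*Neither $\nu$ nor the number of vertices depends on $b$.*

*Proof.* Delete all vertices that lie on no path from source to sink. If there is no such path, use instead two parallel edges labeled $1$ and $-1$. Number the vertices $0,\ldots,h$ in topological order, put vertex $j$ in layer $2jT$, and set $\nu=2hT$.

Replace each edge $j\to j'$ by a path through new vertices, one in each intermediate layer. If its label is $-1$, make the first edge of this path negative. All other edges are positive. If its label is $1-z_r$, choose $i$ with $2jT<i\le2jT+T$ and $bi\equiv r\pmod T$, and make the vertex of this path in layer $i$ a test. Finally, identify the source and the sink to form $v_0$.

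This defines $\theta^+$. Negate the edges leaving $v_0$ to obtain $\theta^-$. A closed walk of length $k\nu$ from $v_0$ is a sequence of $k$ paths from source to sink. As $T\mid\nu$, each of them reads the same input $z$, which gives property 2. ∎

We now give two ways of turning a signed test graph, with vertex set $V$, into a forbidden set. In both, $K_\theta(a)$ denotes the resulting number $K(a)$.

The *first construction* works for any $\ell\ge2$ and uses the alphabet $V\times\{\pm1\}$. A word $(u_0,s_0)\ldots(u_{\ell-1},s_{\ell-1})$ is permitted when

- $u_0\ldots u_{\ell-1}$ is a walk, and $u_0$ is not a test;
- $s_is_{i+1}=\theta(u_i,u_{i+1})$ for $0\le i<\ell-1$.

Say that a closed walk $(u_i)_{i\in\mathbb Z_p}$ *obeys* $a\in\{0,1\}^p$ if $a_i=0$ whenever $u_i$ is a test. Let $Z_1(a)$ be the number of these walks, and $Z_\theta(a)$ the sum of their signs.

**Lemma IV.3.** *In the first construction, $K_\theta(a)$ is independent of $\theta$ if $a$ has an $(\ell-1)$-gap. Otherwise, $K_\theta(a)=Z_1(a)+Z_\theta(a)$.*

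*Proof.* Positions $i$ and $i+1$ lie in a common marked window exactly when one of $a_{i-\ell+2},\ldots,a_i$ is 1. Fix the vertex components of a sequence of period $p$.

If there is a gap, at least one of the $p$ equations $s_is_{i+1}=\theta(u_i,u_{i+1})$ is not imposed. The imposed equations then lie along disjoint paths, so their number of solutions does not depend on $\theta$.

If there is no gap, the vertex components must form a closed walk obeying $a$, and all $p$ equations are imposed. They have two solutions if the walk is positive, and none if it is negative. ∎

The *second construction* uses the binary alphabet. Give the vertices distinct binary names $e_1\ldots e_h$, where $h=\lceil\log_2|V|\rceil$. Let $b$ be the least power of 2 with $b\ge2h+7$, and let $\ell\ge3b$. The *pattern* of a vertex is the word
$$\ast\;0\,1\,1\,1\,0\;e_1\,0\;e_2\,0\cdots e_h\,0\;0\cdots0\;\ast$$
padded with zeros to length $b$. A *template* is a length-$\ell$ subword of the concatenation of the patterns along some walk. Its *blocks* are the intervals occupied by complete patterns. There are at least two of them. A binary word *fits* a template if it is obtained by filling in the stars.

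However the stars are filled, $111$ occurs only at the displayed place in a pattern. Hence a word fits at most one template, and it determines the blocks and their vertices. The *sign* of a filled block is $+1$ if its two end bits agree, and $-1$ otherwise. A word is permitted when

- it fits a template that does not begin with the complete pattern of a test;
- the signs of any two consecutive blocks, with vertices $u$ and $v$, have product $\theta(u,v)$.

A *tiling of period $p$* is a placement on $\mathbb Z$ of the patterns along a closed walk of length $p/b$, end to end and repeated periodically. Its sign is the sign of the walk. It is *admissible* for $a\in\{0,1\}^p$ if

- (A) every two adjacent patterns lie in a common marked window;
- (B) $a_i=0$ whenever the pattern of a test starts at $i$.

**Lemma IV.4.** *In the second construction,*
$$K_\theta(a)=C(a)+2^{p/b}\sum_{\text{admissible tilings}}(\text{sign of the tiling}),$$
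*where $C(a)$ is independent of $\theta$. The sum is empty if $b\nmid p$.*

*Proof.* Assign templates to the marked windows, periodically with period $p$, so that none begins with the complete pattern of a test. Let $Q$ be the set of sequences of period $p$ that fit all these templates, and suppose $Q\ne\emptyset$. The sets $Q$ do not depend on $\theta$, and each sequence counted by $K_\theta(a)$ belongs to exactly one of them. It therefore suffices to count the members of $Q$ that satisfy the sign equations.

By a block we now mean an interval of $\mathbb Z$ that is a block of one of the assigned templates. Locating $111$ in a member of $Q$ shows the following.

(∗) If a block lies within a marked window, then it is a block of that window's template, with the same vertex.

We claim that the signs of the blocks, taken modulo translation by $p$, can be flipped independently within $Q$. Every block $B$ has an adjacent block $B'$ in the same template. Let $j$ be the end position of $B$ next to $B'$. Since $\ell\ge2b$, a marked window containing $j$ contains all of $B$ or all of $B'$. By (∗), its template is aligned with $B$. Thus it has a star at $j$, and none of its blocks other than $B$ contains $j$. Flipping the bits at all positions congruent to $j$ modulo $p$ therefore preserves $Q$, and changes the signs of $B$ and its translates only. This proves the claim, so all sign vectors occur equally often in $Q$.

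Link each block to the next one if the two lie in a common marked window. Modulo $p$, there is one sign equation for each link. Each block has at most one incoming and one outgoing link. If the links modulo $p$ contain no cycle, the number of solutions is independent of $\theta$.

If they contain a cycle, it lifts to a chain of linked blocks covering $\mathbb Z$. Every marked window contains one of these blocks, so by (∗) there are no other blocks. It follows that $b\mid p$, and that the templates are the restrictions of a unique admissible tiling. Conversely, each admissible tiling gives such an assignment of templates. In this case each sign vector occurs $2^{p/b}$ times in $Q$. The number of sign vectors solving the equations is 1 plus the sign of the tiling. Summing over all assignments proves the lemma. ∎

We can now prove our main result.

**Theorem IV.5.** *Given a program $g$ of size $s$ in $N$ variables, one can construct in polynomial time forbidden sets $\mathcal F^\pm\subseteq\Sigma^\ell$ and positive integers $T,n,c$, with $T$ and $n$ in unary, such that the PFT's $\mathcal X^\pm=\mathcal X_{\{\mathcal F^\pm,T\}}$ satisfy (1). In particular,*
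$$|P_n(\mathcal X^-)|-|P_n(\mathcal X^+)|=2nc\sum_yg(y).\tag{4}$$
*Either of the following can be arranged:*

*(a) $\ell\ge3$ is any fixed length, $|\Sigma|$ is polynomial in $s$, and $T=\lceil N/\log_2\lambda_\ell\rceil+1$;*

*(b) $\Sigma=\{0,1\}$, $\ell=O(\log s)$, and $N+2\le T\le N+3$.*

*Proof.* In case (a), let $\kappa=\ell-1$. Lemma III.1 gives $r_\kappa(T)\ge2^N$. Obtain $f$ from Lemma IV.1, apply Lemma IV.2 with $b=1$, and use the first construction with the signings $\theta^\pm$. Put $n=\nu$ and $c=1$.

In case (b), let $T$ be the odd member of $\{N+2,N+3\}$, and let $\kappa=\lceil\log_2T\rceil+1$. A union bound gives
$$r_\kappa(T)\ge2^{T-1}(1-T2^{-\kappa})\ge2^{T-2}\ge2^N.$$
Obtain $f$ from Lemma IV.1. The number of vertices in Lemma IV.2 determines the pattern length $b=O(\log s)$. This is a power of 2, hence coprime to $T$. Apply Lemma IV.2 with this $b$, and use the second construction with $\ell=3b+\kappa$. Put $n=\nu b$ and $c=2^\nu$.

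In both cases, $T\mid n$, and the tables of $\mathcal F^\pm$ can be written down in polynomial time. Write $K^\pm$ for $K_{\theta^\pm}$. Every closed walk has length divisible by $\nu$. So Lemmas IV.3 and IV.4 give $K^+(a)=K^-(a)$ unless $n$ divides the length of $a$. We claim that for $z\in\{0,1\}^T$ and $a=z^{kn/T}$,
$$K^+(a)-K^-(a)=\big(1-(-1)^k\big)\,c^k\sum_{r=0}^{n-1}f(\sigma^rz)^k.\tag{5}$$

In case (a), both sides vanish if $z$ has a $\kappa$-gap. Otherwise, classify the closed walks in Lemma IV.3 by the position $r\in[0,n-1]$ at which they visit $v_0$. By Lemma IV.2, those with a given $r$ contribute the $r$th term of (5).

In case (b), classify the tilings by the position $r\in[0,n-1]$ at which a pattern of $v_0$ starts. Condition (A) depends only on $z$ and $r$. When it holds, condition (B) and Lemma IV.2 again give the $r$th term of (5). Two adjacent patterns lie in $\ell-2b+1\ge\kappa$ consecutive windows. So when (A) fails, $z$ has a $\kappa$-gap, and the $r$th term is zero. This proves (5).

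Now substitute into (2). We find that $|P_p(\mathcal X^+)|=|P_p(\mathcal X^-)|$ unless $p=kn$ with $k$ odd. For such $p$,
$$|P_p(\mathcal X^+)|-|P_p(\mathcal X^-)|=-2nc^k\sum_z\big((-1)^{\mathrm{wt}(z)}f(z)\big)^k=-2n\sum_y\big(c\,g(y)\big)^k.$$
Taking $k=1$ gives (4). The identity $\log\frac{1-x}{1+x}=-2\sum_{k\text{ odd}}x^k/k$ gives (1). ∎

## V. The Complexity of the Zeta Function

Let $\gamma\in[0,1]$ be the infimum of the numbers $\alpha\ge0$ such that SUM can be solved in time $O^*(2^{\alpha N})$. As Boolean formulas have programs of linear size, SETH implies $\gamma=1$. The *optimal base* of a version of COUNT is the infimum of the numbers $\beta\ge1$ for which it can be solved in time $O^*(\beta^T)$. The next theorem needs no complexity hypothesis.

**Theorem V.1.**

*(a) Let $\tau\ge1$ be nondecreasing. If SUM can be solved in time $O^*(\tau(N))$, then COUNT can be solved in time $O^*(\tau(T))$. If COUNT over the binary alphabet can be solved in time $O^*(\tau(T))$, then SUM can be solved in time $O^*(\tau(N+3))$. Thus the optimal base of COUNT is $2^\gamma$, for the binary alphabet as for arbitrary alphabets.*

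*(b) For each fixed $\ell\ge3$ and arbitrary alphabets, the optimal base of COUNT is $\lambda_\ell^{\gamma}$.*

*Proof.* Apart from the known term $z=0^d$, equation (2) is an instance of SUM in $d\le T$ variables. The converse in (a) follows from (4) and Theorem IV.5(b).

For (b), an $O^*(\beta^T)$ algorithm for COUNT gives an $O^*(\beta^{N/\log_2\lambda_\ell})$ algorithm for SUM, by Theorem IV.5(a). Hence $\beta\ge\lambda_\ell^\gamma$.

For the opposite inequality, it suffices to compute the sums $S(j,i)$ of Lemma III.2. Fix a constant $B$, and cut $v\in R_{\ell-1}(j)$ into $\lceil j/B\rceil$ segments of length at most $B$. Each segment has at most $r_{\ell-1}(B+1)\le\lambda_\ell^{B+1}$ possible values. Give these values distinct binary names of a common length, at most $B\log_2\lambda_\ell+2$.

Each bit of $v$ is then a function of a bounded number of name bits, and so has a program of bounded size. Substitute these programs into $\omega(v10^i)$. Multiply by the indicators that all names are valid and that $v\in R_{\ell-1}(j)$. This expresses $S(j,i)$ as an instance of SUM of polynomial size, with at most $T(\log_2\lambda_\ell+2/B)+O(B)$ variables. As $B$ is arbitrary, the optimal base is at most $\lambda_\ell^\gamma$. ∎

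For smaller savings, we use a theorem of Williams [22], in the form applied in [1]. Suppose that, for every $k$, satisfiability of Boolean formulas with $N$ variables and size $N^k$ can be decided in time $O(2^N/N^k)$. Then $\mathrm{NTIME}[2^{O(n)}]$ is not contained in non-uniform $\mathrm{NC}^1$.

**Corollary V.2.** *Consider COUNT or EQUAL in one of two settings: the binary alphabet with arbitrary $\ell$, where we put $\beta=2$; or a fixed $\ell\ge3$ with arbitrary alphabets, where we put $\beta=\lambda_\ell$.*

*(a) An $O^*(\beta_0^T)$ algorithm with $1\le\beta_0<\beta$ would decide satisfiability of arbitrary Boolean formulas in time $O^*(2^{(1-\delta)N})$ for some $\delta>0$, contradicting SETH.*

*(b) An $O^*(\beta^T/h(T))$ algorithm, with $h$ growing faster than every polynomial, would imply that $\mathrm{NTIME}[2^{O(n)}]$ is not contained in non-uniform $\mathrm{NC}^1$.*

*Proof.* Apply Theorem IV.5 to the program of a formula. By (1) and (4), the formula is unsatisfiable if and only if $\zeta_{\mathcal X^+}=\zeta_{\mathcal X^-}$, and also if and only if $|P_n(\mathcal X^+)|=|P_n(\mathcal X^-)|$. In both settings, $T\ge N$ and $\beta^T\le8\cdot2^N$. This gives (a). For formulas of size $N^k$, the hidden factor is $N^{O(k)}$, so Williams's theorem gives (b). ∎

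**Theorem V.3.** *COUNT is #P-complete under polynomial-time Turing reductions, and EQUAL is $\mathrm{C_=P}$-complete under polynomial-time many-one reductions. Both statements remain true in each setting of Corollary V.2.*

*Proof.* Membership of a sequence of period $n$ in $\mathcal X$ can be checked in polynomial time, so COUNT is in #P. Hardness follows from (4), applied to a Boolean formula.

Given formulas $\varphi$ and $\psi$, take $g=\varphi-\psi$. Its values lie in $\{0,\pm1\}$, so the right side of (1) is
$$\Big(\frac{1-ct^n}{1+ct^n}\Big)^{\sum_yg(y)}.$$
This equals 1 exactly when the formulas have equally many satisfying assignments. Thus EQUAL is $\mathrm{C_=P}$-hard.

For membership, use (3) to write the quotient of two given zeta functions as $\prod_ip_i^{\epsilon_i}$, with $\epsilon_i=\pm1$. Here $i$ specifies one of the two shifts and a lexicographically least conjugacy representative. The polynomial $p_i$ is computable from $i$ in polynomial time, and $p_i(0)=1$. Let $m_i(\pi)$ be the multiplicity in $p_i$ of a monic irreducible $\pi\in\mathbb Q[t]$. The quotient is 1 exactly when
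$$\sum_\pi\Big(\sum_i\epsilon_im_i(\pi)\Big)^2=\sum_{i,j}\epsilon_i\epsilon_j\sum_\pi m_i(\pi)m_j(\pi)$$
vanishes. Each $(i,j)$ term is computable in polynomial time by [14]. Summing the positive and negative terms separately expresses the total as a difference of two #P functions. ∎

For $\ell=3$, the shifts in Theorem IV.5(a) have $T\ge\ell$. They consist of all concatenations of words from $(\Sigma^3\setminus\mathcal F^\pm)\Sigma^{T-3}$, and are therefore irreducible. So the hardness results hold for irreducible PFT's as well.

## VI. A Fixed Forbidden Set

Our reductions let either $\Sigma$ or $\ell$ grow. For COUNT this is unavoidable, by Theorem III.3(b). We now show that individual zeros of the zeta function remain hard when only the period varies. The *order* of a rational function at a point is positive at a zero and negative at a pole.

Let $A\subseteq\{0,1\}^k$ be a nonempty set of columns. A word $w$ over $A$ has $k$ rows. Reading them as binary expansions, with leading zeros allowed, gives a vector $x(w)$ of non-negative integers.

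**Theorem VI.1.** *For each such $A$ and each $P\in\mathbb Z[x_1,\ldots,x_k]$, there are an integer $\Lambda$, an alphabet $\Sigma$ and a set $\mathcal F\subseteq\Sigma^3$ with the following property. For all integers $e,T\ge1$, the order of the zeta function of $\mathcal X_{\{\mathcal F,T\}}$ at $t=(12e+2)^{-1/T}$ is*
$$3\,\big|\{w\in A^{T/\Lambda-1}:P(x(w))=e\}\big|$$
*if $\Lambda\mid T$, and is 0 otherwise.*

*Proof.* We begin with a standard construction for rational series [4]. The integer $x_i(w)$ is the upper right entry of the product of the matrices $\left(\begin{smallmatrix}1&\alpha_i\\0&2\end{smallmatrix}\right)$ over the letters $\alpha$ of $w$. Taking Kronecker products and direct sums, we obtain integer matrices $\mu(\alpha)$, an integer row $\xi$ and an integer column $\eta$ such that
$$\xi\,\mu(w)\,\eta=12P(x(w))+2.$$
Here $\mu$ is extended multiplicatively to words. Each $\mu(\alpha)$ is upper triangular, with powers of 2 (including 1) on its diagonal. Add a letter $\diamond$, and set $\mu(\diamond)=\eta\xi$.

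Number the letters of $A\cup\{\diamond\}$ from 1 to $J$, and give letter $j$ the codeword
$$010\,1^{2j}\,0\,1^{2J-2j+3}.$$
All codewords have length $\Lambda=2J+7$ and even weight. In a concatenation of codewords, $00$ never occurs, and $010$ occurs exactly at the starts of codewords.

We next build a signed test graph. It has one test, called a *state*, for each row index of the matrices $\mu(\alpha)$. A *gadget* for a letter $\alpha$ leads from a state $u$ to a state $v$ through new layers $1,\ldots,\Lambda-1$, with all edges between consecutive layers. Each new layer contains a test. If bit $i$ of the codeword of $\alpha$ is 1, then layer $i$ also contains an ordinary vertex, and the edges entering its test are negative. The other edges are positive for now.

Consider the paths through a gadget that obey $a_0\ldots a_{\Lambda-1}$. In the sum of their signs, the state $u$ contributes the factor $1-a_0$. Layer $i$ contributes $1-a_i$ or $a_i$, according as bit $i$ of the codeword is 0 or 1. The sum is therefore 1 if $a_0\ldots a_{\Lambda-1}$ is the codeword, and 0 otherwise.

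For each nonzero entry $h=\mu(\alpha)_{uv}$, insert $3|h|$ gadgets for $\alpha$ from $u$ to $v$. Give the final edges the sign of $h$ in $2|h|$ of them, and the opposite sign in the rest. Their net weight is $h$. Let $(\Gamma,\theta)$ consist of three disjoint copies of the resulting graph. Obtain $\mathcal F$ from the first construction with $\ell=3$.

Put $c=12e+2$. We claim that, for nonzero $z\in\{0,1\}^T$, the number $c$ is an eigenvalue of $M_z$ exactly when $z$ is conjugate to the encoding of a word $\diamond w$, with $w$ over $A$ and $P(x(w))=e$. Its multiplicity is then 3.

Suppose first that $z$ has a 2-gap. Some conjugate of $z$ has a matrix of rank at most one, so the only possible nonzero eigenvalue is $K(z)$. Cyclically permuting the three copies acts freely on the sequences counted by $K(z)$. Hence $3\mid K(z)$, and $K(z)\ne c$.

Suppose now that $z$ has no 2-gap. Let $C_1$ and $C_\theta$ be the ordinary and signed adjacency matrices of $\Gamma$. Let $\Pi_0=I$, and let $\Pi_1$ be the diagonal projection onto the vertices that are not tests. Put $U_\theta=\prod_{i=0}^{T-1}(\Pi_{z_i}C_\theta)$, and define $U_1$ likewise. Lemma IV.3 gives
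$$\operatorname{tr}M_z^m=\operatorname{tr}U_1^m+\operatorname{tr}U_\theta^m\qquad(m\ge1).$$
So the nonzero spectrum of $M_z$ is the union, with multiplicity, of those of $U_1$ and $U_\theta$.

Ignoring signs, the gadgets come in identical triples, and every walk of length at least $2\Lambda$ traverses an entire gadget. Cyclically permuting the choice of the first such gadget within its triple shows that $U_1^{2\Lambda}\equiv0\pmod3$. Thus every integer eigenvalue of $U_1$ is divisible by 3, and none equals $c$.

All traces $\operatorname{tr}U_\theta^m$ vanish unless $z^\infty$ is a concatenation of codewords. If it is one, the parsing is unique. Then $\Lambda\mid T$, the word $z$ is conjugate to the encoding of a word $y$, and $\operatorname{tr}U_\theta^m=3\operatorname{tr}\mu(y)^m$.

If $y$ contains no $\diamond$, the eigenvalues of $\mu(y)$ are powers of 2, whereas $c=2(6e+1)$ is not. Otherwise, $y$ is conjugate to $\diamond w_1\cdots\diamond w_j$ with each $w_i$ over $A$. The matrix $\mu(y)$ then has rank at most one and trace $\prod_{i=1}^j\big(12P(x(w_i))+2\big)$. Since $4\nmid c$, this trace equals $c$ exactly when $j=1$ and $P(x(w_1))=e$. The claim follows.

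In each case of (3), $D_z$ can have a zero or pole at $c^{-1/T}$ only if $c$ is an eigenvalue of $M_z$. The encoding of $\diamond w$ is primitive and has even weight. Its factor is therefore $\det(I-t^TM_z)$, which has order 3 at $c^{-1/T}$ when $P(x(w))=e$. Different words $w$ give different conjugacy classes, and this completes the proof. ∎

**Corollary VI.2.**

*(a) There is a fixed set $\mathcal F$ of words of length 3 for which the following is #P-hard: given $T$ in unary and a positive integer $c$ in binary, compute the order of the zeta function of $\mathcal X_{\{\mathcal F,T\}}$ at $c^{-1/T}$.*

*(b) There is a fixed set $\mathcal F$ of words of length 3 for which the following is undecidable: given a positive integer $c$, is there a period $T$ such that the zeta function of $\mathcal X_{\{\mathcal F,T\}}$ vanishes at $c^{-1/T}$?*

*Proof.* For (a), we reduce from counting the solutions $y\in\{0,1\}^N$ of $\sum_is_iy_i=S$, where the $s_i$ and $S$ are positive integers in binary. This is #P-hard, since counting perfect matchings [21] reduces to it by using one digit for each vertex.

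Let $A$ consist of the columns $\alpha\in\{0,1\}^7$ with $\alpha_5\le\alpha_2$, $\alpha_4=\alpha_3\alpha_6$ and $\alpha_7=1$. With $Q=x_7+1$, put
$$P=x_1+x_2Q+x_3Q^2+x_4Q^3+(x_1x_5-x_6)Q^4.$$
Given an instance, let $B$ be the least power of 2 exceeding both $S$ and $\sum_is_i$. Use words of length $j=2N\log_2B$, so that $Q=B^{2N}$, and set $T=\Lambda(j+1)$. Let $e$ be the value of $x_1+x_2Q+x_3Q^2+x_4Q^3$ at
$$x_1=\sum_{i=0}^{N-1}s_iB^{N-1-i},\quad x_2=\sum_{i=0}^{N-1}B^i,\quad x_3=(B-1)B^{N-1},\quad x_4=SB^{N-1}.$$
Reducing modulo $Q^4$ shows that $P(x(w))=e$ exactly when the first four rows have these values and $x_6=x_1x_5$.

The condition $\alpha_5\le\alpha_2$ says that $x_5=\sum_iy_iB^i$ with $y\in\{0,1\}^N$. The product $x_1x_5$ is less than $Q$ and involves no carries in base $B$. Its digit in position $N-1$ is $\sum_is_iy_i$, and the condition $\alpha_4=\alpha_3\alpha_6$ says that this digit is $S$. So the words $w$ counted in Theorem VI.1 correspond bijectively to the solutions $y$.

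For (b), we use the Davis–Putnam–Robinson–Matiyasevich theorem [19] in the following form. Every recursively enumerable set of positive integers is the set of positive values of some integer polynomial at non-negative integer points. Choose such a polynomial $P$ for an undecidable set, and apply Theorem VI.1 with $A=\{0,1\}^k$. ∎
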